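\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mainthm}{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\CC}{\mathcal C}
\newcommand{\OO}{\mathcal O}
\newcommand{\sP}{\mathsf P}
\newcommand{\sk}{\mathsf k}
\newcommand{\one}{\mathbf 1}
\newcommand{\GBD}{\mathrm{Gap}_{\mathrm{BD}}}
\newcommand{\GFV}{\mathrm{Gap}_{\mathrm{FV}}}

\title{Mean field approximation of $N$-player games\\ with singular controls and singular costs}
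\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the Nash gap of $N$ players who use the solution of a mean field game with velocity bound $\theta$, when the running cost may be discontinuous and locally unbounded. The states lie in $\R^d$, start independently with bounded second moments, carry independent nondegenerate additive noises, and interact through a bounded measurable drift kernel. The cost kernel is a Lipschitz function plus a function with Morrey singularities of order $a$, such as $\pm|x-y|^{-a}$ with $a<d$. (i) Suppose that $0\le a<1$, that the control cost is coercive, and that the Lipschitz part is nonnegative and monotone. Then the gap is $O(N^{-1/2})$, uniformly in $\theta$, against deviations of velocity $\theta$, and $O(N^{-1/2}+\theta^{a-1})$ against deviations of finite variation. Both exponents are optimal in the worst case over this class. (ii) For $1\le a<2$ the second gap can be infinite. The first is $O(\theta^{a+\varepsilon}N^{-1/2})$ for every $\varepsilon>0$, which is optimal up to $\theta^\varepsilon$ when $d\ge2$. These results extend a theorem of Cao, Guo and Lee for one-dimensional games with convex Lipschitz costs.
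\end{abstract}

\section{Introduction}

Mean field games (MFGs) were introduced in \cite{HMC,LL} as limits of games with many weakly interacting players. Their use in a finite population rests on an approximation theorem: when all $N$ players adopt the mean field strategy, none of them gains much by deviating. The largest possible gain is the \emph{Nash gap}. It is usually estimated by coupling the players with independent copies of the limiting process, an argument that needs Lipschitz coefficients \cite{HMC,CD}.

Many interactions are not Lipschitz. Costs that depend on rank or on the number of neighbors are discontinuous, and Riesz potentials are unbounded. This paper asks how singular the cost may be when the players also have singular controls.

{\bf MFGs and games with singular controls.}
Cao, Guo and Lee \cite{CGL} consider the MFG whose controls have velocity at most $\theta$. Their main theorem states that its solution has Nash gap $O(N^{-1/2})$ for each fixed $\theta$. Against deviations of finite variation there is an additional error $\epsilon_\theta$, which tends to zero at an unspecified rate. They work in dimension one with Lipschitz kernels, a smooth drift, a convex and monotone cost, and control functions that are all nonincreasing in the state.

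Singular costs raise a difficulty that is absent at a fixed velocity. A player with a bounded drift has a law equivalent to Wiener measure, and cannot stay long near a singularity. A player with a control of finite variation can jump to a favorable fluctuation of the empirical measure, or follow another player closely. Only the price of the control restrains her. Moreover, the standard bounds on the densities of the other players deteriorate as $\theta\to\infty$.

{\bf Our work.}
We measure the singularity of the cost by a Morrey exponent $a$. Bounded measurable kernels have $a=0$, and kernels in $L^p(\R^d)$ have $a=d/p$. We assume nondegenerate additive noise, a bounded measurable drift kernel, and independent initial states with bounded second moments. The worst-case Nash gaps then have the following orders.
\begin{center}
\begin{tabular}{c|c|c}
 & deviations of velocity $\theta$ & deviations of finite variation\\ \hline
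$0\le a<1$ & $N^{-1/2}$ & $N^{-1/2}+\theta^{a-1}$\\
$1\le a<2$ & $\theta^{a}N^{-1/2}$, up to a factor $\theta^\varepsilon$ & $+\infty$
\end{tabular}
\end{center}
The first row requires a coercive control cost. It also requires the Lipschitz part of the running cost, which carries the growth at infinity, to be nonnegative and monotone. The lower bound $\theta^aN^{-1/2}$ is for $d\ge2$; all other statements hold in every dimension. Thus $a=1$ is the exact threshold, on this scale, for approximating games of finite variation by MFGs of bounded velocity. The singular part of the cost needs no continuity, convexity, monotonicity or sign condition, and deviations may be any adapted controls.

The proof has three ingredients. First, a backward heat equation converts the empirical fluctuation of the running cost into a perturbation of the price of control. For $a<1$ this perturbation has size $N^{-1/2}$, whatever the densities of the other players. Second, a capping argument reduces the problem to deviations whose total variation has moments bounded independently of $\theta$. Third, a path of total variation $A$ can be reproduced \emph{exactly} at velocity $\theta$, except on a set of times of measure $O(A/\theta)$. This replaces continuity of the coefficients.

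{\bf Other related work.}
Approximation of singular controls by regular ones appears in \cite{MT} for control problems, in \cite{DF} for finite games, and in \cite{FH} for MFGs. Approximate equilibria for specific games with singular controls are constructed in \cite{GX,CDF}. For compact action sets, Carmona and Lacker \cite{CL} allow measurable data and obtain approximate equilibria when the drift has no mean field term. Moderate interactions with regular controls are treated in \cite{FGL,Dj}. Recent approximation theorems under Lipschitz assumptions include \cite{DT}, which is uniform in the initial state, and \cite{LM}, which concerns reflected dynamics. For uncontrolled particles, propagation of chaos is known for singular drift kernels \cite{To,HRZ}.

Several tools below are borrowed. The use of a heat equation to represent an additive functional is the It\^o--Tanaka trick \cite{Zv,Ve,FGP}. Girsanov comparisons with independent particles are used in \cite{La18,La20}, and transforms acting on only some particles in \cite{JTT}. Lemma \ref{lem:girsanov} adapts the iteration over short intervals of Della Maestra and Hoffmann \cite{DMH}. Parametrizing a singular control by its variation is standard; see \cite{BR}. The existence proof is a Kakutani argument in the spirit of \cite{CL}.

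\section{Problem formulations and main results}

Fix $d\ge1$, $T,\sigma>0$, $L\ge1$ and $a\in[0,2)$. Throughout, $N\ge2$ and $\theta\ge1$. Unless stated otherwise, a constant $C$ depends only on $(d,T,\sigma,L,a)$ and on its subscripts. For random variables $Y$ and $U>0$ we write
\[
Y=\OO(U)\quad\text{if}\quad \E|Y/U|^q\le C_q\ \text{ for every }q\in[1,\infty).
\]
These constants may also depend on an exponent that appears in $U$. By H\"older's inequality, such relations can be multiplied.

The Morrey norm of a Borel function $u$ on $\R^d$ is
\[
[u]_a=\sup_{z\in\R^d,\ 0<\rho\le1}\rho^{a-d}\int_{B(z,\rho)}|u(x)|\,dx .
\]
It is nonincreasing in $a$, and $[u]_a\le C\|u\|_\infty$. Let $\sP_ru(x)=\E u(x+\sigma W_r)$ be the heat semigroup, with kernel $\sk_r$. For $0<r\le T+1$ and $0\le k\le3$,
\begin{equation}\label{heat}
\big\||\nabla^k\sk_r|*|u|\big\|_\infty\le Cr^{-(a+k)/2}[u]_a,\qquad
\big[|\nabla\sk_r|*|u|\big]_a\le Cr^{-1/2}[u]_a .
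\end{equation}
The first bound follows by summing over cubes of diameter $\sqrt r\wedge1$, and the second from translation invariance of $[\cdot]_a$. Put $\langle x\rangle=1+|x|$ and $\pi(dx)=\langle x\rangle^{-d-1}dx$. H\"older's inequality and $\langle z\rangle\le\langle x\rangle\langle x-z\rangle$ give, for $k=0,1$, $q\ge1$ and $0<r\le T$,
\begin{equation}\label{weighted}
|\nabla^k\sP_ru(x)|\le C_q\,r^{-k/2-d/(2q)}\langle x\rangle^{(d+1)/q}\|u\|_{L^q(\pi)} .
\end{equation}
For a kernel $h(t,x,y)$ and a measure $m$, we write $h(t,x,m)=\int h(t,x,y)\,m(dy)$.

We use Veretennikov's theorem \cite{Ve}: in any dimension, the equation $dX_t=\beta(t,X_t)dt+\sigma dW_t$ with $\beta$ bounded and Borel has a pathwise unique strong solution. By conditioning, the same holds when the equation starts at a stopping time and $\beta$ depends measurably on a parameter known at that time.

\subsection{The $N$-player games and the MFG}

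Let $\mathcal Z_\infty$ be the set of c\`adl\`ag paths $\xi:[0,T]\to\R^d$ with $\xi_{0-}=0$ and finite total variation $\|\xi\|$, the initial jump included. Let $\mathcal Z_\theta$ be the set of absolutely continuous paths with $\xi_0=0$ and $|\dot\xi|\le\theta$. For a positively homogeneous function $c$, the cost of a path is
\[
\CC(\xi)=\int_{[0,T]}c(d\xi_t):=\int_{[0,T]}c\Big(\frac{d\xi}{d|\xi|}\Big)\,d|\xi| .
\]
For $\vartheta\in\{\theta,\infty\}$, a \emph{$\vartheta$-control} is an adapted process with paths in $\mathcal Z_\vartheta$ and $\E\|\xi\|<\infty$. All problems are in weak form. That is, infima also run over filtered probability spaces satisfying the usual conditions, on which the noises are jointly an $(\F_t)$-Brownian motion and the initial states are $\F_0$-measurable with the prescribed law. This covers open-loop, Markovian, path-dependent and randomized strategies.

{\bf $N$-player games.}
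The cost kernel is $f_0(t,x,y)=\ell(x,y)+g(t,x,y)$. The state and the realized cost of player $i$ are
\begin{align}
dX^i_t&=\frac1N\sum_{j=1}^Nb_0(t,X^i_t,X^j_t)\,dt+\sigma\,dW^i_t+d\xi^i_t,\qquad X^i_{0-}\sim\nu^i,\label{Nstate}\\
\J^{i,N}&=\int_0^T\Big(\frac1N\sum_{j=1}^N\ell(X^i_t,X^j_t)+\frac1{N-1}\sum_{j\ne i}g(t,X^i_t,X^j_t)\Big)dt+\CC(\xi^i).\label{Ncost}
\end{align}
The second sum omits $j=i$ because $g$ may be singular on the diagonal. Player $i$ minimizes $\E\J^{i,N}$. As in \cite{CGL}, the game is called (N-BD) when she uses $\theta$-controls, and (N-FV) when she uses $\infty$-controls.

{\bf The MFG with bounded velocity.}
Given a measurable flow $\mu=(\mu_t)$ of probability measures with bounded first moments, set $b_t(x)=b_0(t,x,\mu_t)$ and $f_t(x)=f_0(t,x,\mu_t)$. A representative player has state and realized cost
\begin{equation}\label{single}
dX_t=b_t(X_t)\,dt+\sigma\,dW_t+d\xi_t,\qquad \J=\int_0^Tf_t(X_t)\,dt+\CC(\xi).
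\end{equation}
Let $v_\vartheta(\nu)$ be the infimum of $\E\J$ over $\vartheta$-controls with $X_{0-}\sim\nu$. The function $f$ may be defined only almost everywhere, which suffices by Lemma \ref{lem:ito}.

\begin{definition}
A \emph{solution of} (MFG-BD) is a pair $(\varphi,\mu)$ with the following properties. The map $\varphi:[0,T]\times\R^d\to\R^d$ is Borel, $|\varphi|\le\theta$, and $\mu_0=\frac1N\sum_i\nu^i$. The solution of \eqref{single} with $d\xi_t=\varphi(t,X_t)dt$ and $X_0\sim\mu_0$ attains $v_\theta(\mu_0)$ and has marginal laws $\mu_t$.
\end{definition}

\begin{definition}
Let $J^i(\varphi)$ be the expected cost of player $i$ when $d\xi^j_t=\varphi(t,X^j_t)dt$ for all $j$. Set
\[
\GBD=\max_i\big(J^i(\varphi)-\inf\E\J^{i,N}\big),
\]
where the infimum is over $\theta$-controls of player $i$, and the other players keep the feedback $\varphi$. Define $\GFV$ in the same way with $\infty$-controls.
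\end{definition}

Thus $\varphi$ is an $\epsilon$-Nash equilibrium of (N-BD), or of (N-FV), exactly when the corresponding gap is at most $\epsilon$. Clearly $\GBD\le\GFV$.

\subsection{Main results}

The first four assumptions are in force throughout.
\begin{itemize}
\item[(H1).] $b_0$ is Borel and $|b_0|\le L$.
\item[(H2).] $\ell$ is $L$-Lipschitz in each variable and $|\ell(0,0)|\le L$. The function $g$ is Borel, and $[g(t,\cdot,y)]_a\le L$ for all $t,y$.
\item[(H3).] $c$ is convex and positively homogeneous, and $|c(z)|\le L|z|$.
\item[(H4).] The initial states are independent, and $\int|x|^2\nu^i(dx)\le L$ for every $i$.
\item[(H5).] $c(z)\ge|z|/L$, $\ell\ge0$, and $\iint\ell(x,y)(m-m')(dx)(m-m')(dy)\ge0$ for all probability measures $m,m'$ with finite second moments.
\end{itemize}

\begin{mainthm}
Assume \emph{(H1)--(H4)}. Then \emph{(MFG-BD)} has a solution. Statements a)--c) hold for every solution, every $N\ge2$ and every $\theta\ge1$.
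\begin{itemize}
\item[a).] If $0\le a<1$ and \emph{(H5)} holds, then $\GBD\le CN^{-1/2}$.
\item[b).] If $0\le a<1$ and \emph{(H5)} holds, then $\GFV\le C(N^{-1/2}+\theta^{a-1})$.
\item[c).] If $1\le a<2$, then $\GBD\le C_\varepsilon\theta^{a+\varepsilon}N^{-1/2}$ for every $\varepsilon>0$.
\item[d).] Let $T=\sigma=1$. There are constants $L,c_0,\theta_0>0$, depending only on $d$ and $a$, for which each of the following occurs with data satisfying \emph{(H1)--(H5)}.
\begin{itemize}
\item[(i)] For one smooth bounded $g$ and one solution, $\GBD\ge c_0N^{-1/2}$ for all $N,\theta$.
\item[(ii)] If $0\le a<1$, then for each $\theta\ge2$ there is a $g$, depending on $\theta$, such that $\GFV\ge\theta^{a-1}/6$ for all $N$ and all solutions.
\item[(iii)] If $1\le a<2$ and $d\ge2$, then for one $g$ and one solution, $\GBD\ge c_0\theta^aN^{-1/2}$ for all $N$ and all $\theta\ge\theta_0$.
\item[(iv)] If $1\le a<2$, then for one $g$, $\GFV=\infty$ for all $N,\theta$ and all solutions.
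\end{itemize}
\end{itemize}
\end{mainthm}

\begin{remark}
The model of \cite{CGL} corresponds to $d=1$, $g=0$ and $c(z)=\gamma_1z^++\gamma_2z^-$ with $\gamma_1+\gamma_2>0$. Their statement allows permutation invariant initial states, while their proof compares the players with i.i.d.\ particles. We assume independence, but not identical laws. For such initial states, c) with $a=1$ contains their part a).

The monotonicity in (H5) follows from their assumption (A5). After adding a constant to the cost, the rest of (H5) says that $\gamma_1,\gamma_2>0$ and that $f_0$ is bounded below. These two conditions are not listed in \cite{CGL}, but some such condition is needed for b). If $\gamma_1<0$, terminal jumps give arbitrarily negative costs. Initial jumps do the same for $f_0(x,y)=\sqrt{1+x^2}+Mx$ when $(M-1)T>\gamma_2$.
\end{remark}

\begin{remark}
Assumption (H5) places no condition on $g$. For example, let $d=1$ and add to the cost any kernel $k(x-y)$ with $k\in L^p(\R)$, $1<p\le\infty$. Then b) gives the rate $N^{-1/2}+\theta^{-1+1/p}$. Under the assumptions of b), any $\theta\ge N^{1/(2-2a)}$ gives an $O(N^{-1/2})$-Nash equilibrium of (N-FV).
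\end{remark}

\section{Derivation of the Main Theorem}

We first study the control problems with a fixed flow, then the MFG, and finally the $N$-player games.

\subsection{Control problems}

{\bf Integrals along controlled paths.}
In the first three lemmas,
\[
X_t=X_{0-}+\sigma W_t+\zeta_t,
\]
where $\zeta$ is adapted with paths in $\mathcal Z_\infty$. A \emph{field} is a function $h_t(x)$ that is jointly measurable for $\F_0$ and the Borel $\sigma$-algebra of $[0,T]\times\R^d$. It may be random, but it is known at time zero.

\begin{lemma}\label{lem:ito}
Let $a<1$. Let $h$ be a field with $[h_t]_a\le\Lambda$ for all $t$, where $\Lambda$ is finite and $\F_0$-measurable. Put $w_t=\int_t^T\sP_{s-t}h_s\,ds$. Then
\begin{equation}\label{ito}
\int_0^Th_t(X_t)dt=w_0(X_{0-})+\sigma\int_0^T\nabla w_t(X_t)\cdot dW_t+\int_{[0,T]}\int_0^1\nabla w_t(X_{t-}+u\Delta\zeta_t)\,du\cdot d\zeta_t .
\end{equation}
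In particular, $(t,X_t)$ almost surely spends no time in a given Lebesgue null set. If $\Lambda\le C$, then for $r,\eta\in(0,1]$,
\begin{align}
\Big|\int_0^T(h_t-\sP_rh_t)(X_t)\,dt\Big|&\le Cr^{(1-a)/2}(1+\|\zeta\|+|M|),\label{high}\\
\int_0^T|h_t|(X_t)\,dt&\le\eta\|\zeta\|+C_\eta(1+|M'|),\label{small}
\end{align}
where $M,M'$ are stochastic integrals with quadratic variation at most $1$.
\end{lemma}

\begin{proof}
Suppose first that $h=\one_E\phi$, where $E\in\F_0$ and $\phi$ is smooth, bounded and has bounded derivatives. Then $\partial_tw+\frac{\sigma^2}2\Delta w=-h$ and $w_T=0$, so \eqref{ito} is It\^o's formula.

Suppose next that $h^n\to h$ pointwise, and that the $|h^n|$ are dominated by a field satisfying the hypothesis. Since $s^{-(1+a)/2}$ is integrable at zero, \eqref{heat} shows that $w^n$ and $\nabla w^n$ converge pointwise and are bounded by $C\Lambda$. Hence the right side of \eqref{ito} converges in probability. The monotone class theorem gives \eqref{ito} for bounded fields. Monotone convergence, applied to $h^\pm\wedge n$, gives the general case. For the indicator of a null set, $w=0$.

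We have $\sP_s(h_t-\sP_rh_t)=-\frac{\sigma^2}2\int_s^{s+r}\Delta\sP_uh_t\,du$. Together with \eqref{heat}, this gives
\[
\|\nabla^k\sP_s(h_t-\sP_rh_t)\|_\infty\le Cs^{-(1+a)/2}\min(1,r/s),\qquad k=0,1,\quad s\le T .
\]
The integral of the right side over $s>0$ is $Cr^{(1-a)/2}$, so \eqref{high} follows from \eqref{ito}. For \eqref{small}, apply \eqref{high} to $|h|$ with $r$ small, and use $\|\sP_r|h_t|\|_\infty\le Cr^{-a/2}$.
\end{proof}

The next lemma will be applied to empirical fluctuations. The control in it may depend on the whole field.

\begin{lemma}\label{lem:field}
Let $a<1$, and let $h$ be as in Lemma \ref{lem:ito}. Suppose that $\sP_rh_t(x)=\OO(r^{-a/2})$ uniformly in $r\in(0,T]$, $t$ and $x$. Suppose also that $|X_{0-}|+\|\zeta\|=\OO(K)$, where $K\ge1$ is $\F_0$-measurable. Then
\[
\int_0^Th_t(X_t)\,dt=\OO(K^{3/2}),
\]
with constants that do not depend on $\Lambda$.
\end{lemma}

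\begin{proof}
Let $r_k=2^{-k}T$, and take $q>\max\{2d+2,(d+4)/(1-a)\}$. Define $Z_q\ge0$ by
\[
Z_q^q=\sum_{k\ge2}r_k^{1+aq/2}\int_0^T\|\sP_{r_k}h_s\|^q_{L^q(\pi)}\,ds .
\]
Since $\pi$ is finite, $\E Z_q^q\le C_q$. For $s-t\in(2r_k,4r_k]$, write $\sP_{s-t}=\sP_{s-t-r_k}\sP_{r_k}$. Apply \eqref{weighted} to the first factor, and then H\"older's inequality in $s$. This gives
\[
|w_t(x)|+|\nabla w_t(x)|\le C_qZ_q\langle x\rangle^{\frac{d+1}q}\sum_{k\ge2}r_k^{-\frac12-\frac d{2q}}\,r_k^{1-\frac1q}\,r_k^{-\frac1q-\frac a2}\le C_qZ_q\langle x\rangle^{1/2},
\]
because the total exponent $\frac{1-a}2-\frac{d+4}{2q}$ is positive. As $q$ can be arbitrarily large,
\[
\sup_{t,x}\langle x\rangle^{-1/2}\big(|w_t(x)|+|\nabla w_t(x)|\big)=\OO(1).
\]
Also $\sup_t|X_t|=\OO(K)$. The first and last terms on the right of \eqref{ito} are therefore $\OO(K^{3/2})$. Since $K$ is $\F_0$-measurable, the Burkholder--Davis--Gundy inequality shows that the middle term is $\OO(K^{1/2})$.
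\end{proof}

For $a\ge1$ we rely on the velocity bound instead.

\begin{lemma}\label{lem:bounded}
Let $a<2$, and let $d\zeta_t=\beta_tdt$ with $|\beta|\le\theta+L$.
\begin{itemize}
\item[(i)] If $h$ is a field with $[h_t]_a\le C$, then $\int_0^T|h_t|(X_t)dt=\OO(\theta^a)$.
\item[(ii)] Let $h^1,\dots,h^n$ be such fields, with $\E h^j_t(x)=0$ almost everywhere. Suppose that $X_0,h^1,\dots,h^n$ are independent. Then $\sum_j\int_0^Th^j_t(X_t)dt=\OO(\theta^{a+\varepsilon}\sqrt n)$ for every $\varepsilon>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tau=T/\lceil\theta^2\rceil$ and $t_k=k\tau$. Let $B$ be an independent Brownian motion, and let $\E^B$ denote integration over $B$ alone. For an integer $q\ge1$, order the $2q$ time variables and use the Markov property and \eqref{heat}. This gives Khasminskii's bound
\begin{equation}\label{khas}
\sup_z\E^B\Big(\int_0^\tau|h_{t_k+s}|(z+\sigma B_s)\,ds\Big)^{2q}\le(2q)!\,(C\tau^{1-a/2})^{2q}.
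\end{equation}
On an interval of length at most $2\tau$ we have $\int|\beta|^2dt\le C$. The Girsanov density that removes $\beta$ on this interval, and its inverse, thus have bounded conditional moments. By the Cauchy--Schwarz inequality and \eqref{khas}, $\int_{t_k}^{t_{k+1}}|h_t|(X_t)dt=\OO(\tau^{1-a/2})$. Summing over $k$ proves (i).

For (ii), put $h=\sum_jh^j$ and
\[
U_k=\int_{t_k}^{t_{k+1}}h_t(X_t)\,dt,\qquad \Phi_k(z)=\E^B\Big|\int_0^\tau h_{t_k+s}(X_0+z+\sigma B_s)\,ds\Big|^{2q}.
\]
Given $(X_0,B)$, the last integral is a sum of $n$ independent centered variables. The Marcinkiewicz--Zygmund inequality and \eqref{khas} give $\E\Phi_k(z)\le C_q(\tau^{1-a/2}\sqrt n)^{2q}$. For $k\ge1$, remove the drift on $[t_{k-1},t_{k+1}]$ to obtain
\[
\E\big[|U_k|^q\,\big|\,\F_{t_{k-1}}\big]\le C\big(\sP_\tau\Phi_k(X_{t_{k-1}}-X_0)\big)^{1/2}.
\]
Apply \eqref{weighted} with exponent $1$, and then the Cauchy--Schwarz inequality:
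\[
\E|U_k|^q\le C\tau^{-d/4}\big(\E\langle X_{t_{k-1}}-X_0\rangle^{d+1}\big)^{1/2}\big(\E\|\Phi_k\|_{L^1(\pi)}\big)^{1/2}\le C_q\theta^{d+1}(\tau^{1-a/2}\sqrt n)^q .
\]
The final bound also holds for $k=0$, since $\E|U_0|^q\le C\,\E[\Phi_0(0)^{1/2}]$. Hence the $L^q$ norm of $\sum_kU_k$ is at most $C_q\theta^{a+(d+1)/q}\sqrt n$. Using this for all $q\ge(d+1)/\varepsilon$ proves (ii).
\end{proof}

{\bf Capping the control.}
A comparison with the zero control bounds only the first moment of $\|\xi\|$. The next lemma gives all conditional moments. It applies both to \eqref{single} and to the problem of a deviating player in \eqref{Nstate}. In either case, let $\mathcal R$ be the realized cost.

Let $\lambda\ge0$ be a $2L$-Lipschitz function on $\R^d$ with $\lambda(0)\le L$, and define
\[
S(\xi)=\int_0^T\lambda(\xi_t)\,dt+\CC(\xi).
\]
Under (H5), $\|\xi\|\le LS(\xi)$. Let $K\ge1$ be a square integrable function of the initial states. We need the following property: for every $\vartheta$-control and every $\eta\in(0,1)$, there is a random variable $\Gamma\ge0$ such that
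\begin{equation}\label{structure}
|\mathcal R-S(\xi)|\le\eta S(\xi)+\Gamma,\qquad \E[\Gamma^q\mid\F_0]\le C_{q,\eta}K^q\quad\text{for all }q\ge1 .
\end{equation}

\begin{lemma}\label{lem:cap}
Assume \emph{(H5)} and \eqref{structure}. For every $\vartheta$-control $\xi$ there is a $\vartheta$-control $\xi^*$ on the same space, with no larger expected cost, such that
\[
\E[\|\xi^*\|^q\mid\F_0]\le C_qK^q\qquad\text{for all }q\ge1 .
\]
If $\xi$ is optimal, then $\xi$ itself satisfies these bounds.
\end{lemma}

\begin{proof}
Step 1. We cap $S$ at a given level. Define
\[
U(t,z)=\inf_{\zeta\in\mathcal Z_\vartheta}\Big\{\int_0^{T-t}\lambda(z+\zeta_s)\,ds+\CC(\zeta)\Big\}.
\]
The function $U$ is nonincreasing in $t$ and Lipschitz in $z$, with $U(T,\cdot)=0$ and $U(0,0)\le LT$. It is an infimum of continuous functions of $(t,z)$. By the Lindel\"of property, the infimum can be restricted to a fixed countable family of paths. Write $S=S(\xi)$, and put
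\[
S_t=\int_0^t\lambda(\xi_s)\,ds+\int_{[0,t]}c(d\xi_s)+U(t,\xi_t).
\]
The choice $\zeta_s=\xi_{(t+s)\wedge T}-\xi_t$ shows that $S_t\le S_T=S$.

Let $R\ge LT$ be $\F_0$-measurable. The stopping time $\tau=\inf\{t:S_t>R\}$ is finite exactly on $\{S>R\}$. On this event,
\[
\int_0^\tau\lambda(\xi_s)\,ds+\int_{[0,\tau)}c(d\xi_s)+U(\tau,\xi_{\tau-})\le R .
\]
For $\tau=0$ this is the bound on $U(0,0)$. For $\tau>0$, let $t\uparrow\tau$ and use $U(\tau,\xi_{\tau-})\le U(t,\xi_t)+C|\xi_t-\xi_{\tau-}|$.

Let $\zeta$ be the first path in the countable family that attains $U(\tau,\xi_{\tau-})$ within $1$. Replace $\xi_t$ by $\xi_{\tau-}+\zeta_{t-\tau}$ for $t\ge\tau$. Solve the state equations from time $\tau$ by Veretennikov's theorem, after subtracting this known path from the controlled state. The new control $\xi^R$ satisfies $S(\xi^R)\le R+1$ on $\{S>R\}$. On $\{S\le R\}$, the control, the states and the cost are unchanged.

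Step 2. We choose the level. Write $\E_0=\E[\,\cdot\mid\F_0]$ and $R_k=2^k(1+LT)K$. Let $\mathcal R^k$ be the cost of $\xi^{R_k}$. Define the $\F_0$-measurable index
\[
k^*=\inf\{k\ge0:\E_0\mathcal R^k<\E_0\mathcal R\}.
\]
Put $\xi^*=\xi^{R_{k^*}}$, with $\xi^*=\xi$ when $k^*=\infty$. The expected cost does not increase, and $S(\xi^*)\le(S\wedge R_{k^*})+1$. If $\xi$ is optimal, then $k^*=\infty$ almost surely.

Let $y_k=\PP(S>R_k\mid\F_0)$. On $\{k<k^*\}$ we have $\E_0[\mathcal R-\mathcal R^k;S>R_k]\le0$. Apply \eqref{structure} to both controls, and let $\Gamma'$ be $2$ plus the sum of the two error terms. Then
\[
(1-\eta)R_ky_{k+1}\le(1-\eta)\E_0(S-R_k)^+\le2\eta R_ky_k+\E_0[\Gamma';S>R_k]\le3\eta R_ky_k+\frac{\E_0[(\Gamma')^{q+1}]}{(\eta R_k)^q}.
\]
Choose $6\eta=2^{-q-2}$. This gives $y_{k+1}\le2^{-q-2}y_k+C_q2^{-k(q+1)}$, and by induction $y_k\le C_q2^{-k(q+1)}$ for $k\le k^*$. Therefore
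\[
\E_0(S\wedge R_{k^*})^q\le R_0^q+\sum_{k<k^*}R_{k+1}^qy_k\le C_qK^q .
\]
The index $k^*$ does not depend on $q$ or $\eta$, so one control satisfies all these bounds.
\end{proof}

Suppose that $a<1$, that (H5) holds, and that $\sup_t\int|y|\mu_t(dy)\le m$. Then problem \eqref{single} satisfies \eqref{structure} with
\begin{equation}\label{singleK}
\lambda=\ell(\cdot,0),\qquad K=1+|X_{0-}|,
\end{equation}
and with constants depending also on $m$. Indeed,
\[
|\ell(X_t,\mu_t)-\lambda(\xi_t)|\le L(|X_{0-}|+LT+\sigma|W_t|+m),
\]
and \eqref{small} applies to $G_t=g(t,\cdot,\mu_t)$, since $[G_t]_a\le L$.

{\bf Bounded velocity versus finite variation.}

\begin{theorem}\label{thm:theta}
Assume $a<1$ and \emph{(H5)}. If $\sup_t\int|y|\mu_t(dy)\le m$ and $\int|x|^2\nu(dx)\le L$, then
\[
0\le v_\theta(\nu)-v_\infty(\nu)\le C_m\theta^{a-1}.
\]
\end{theorem}

\begin{proof}
By \eqref{structure}, $-C_m\le v_\infty\le v_\theta\le C_m$. So we may assume $\theta\ge4L$. Let $\xi$ be an $\infty$-control with state $X$, and let $A_t$ be its total variation on $[0,t]$. By Lemma \ref{lem:cap}, it suffices to consider controls with $\E A_T^2\le C_m$.

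Let $\gamma:[0,A_T]\to\R^d$ be the arc length parametrization of $\xi$, with the jumps filled by straight segments. Then $\gamma(0)=0$, $\gamma(A_t)=\xi_t$ and $\int_0^{A_T}c(\gamma'(s))ds=\CC(\xi)$. Regard $A$ as work arriving at a queue with service rate $\theta/2$. The work done by time $t$ is
\[
\hat A_t=\inf_{0\le s\le t}\{A_{s-}+\theta(t-s)/2\}.
\]
This process is adapted, nondecreasing and $\theta/2$-Lipschitz, with $0\le\hat A_t\le A_{t-}$. Its right derivative is $\theta/2$ whenever $\hat A_t<A_{t-}$. Since $A$ has countably many jumps, the set $I=\{t:\hat A_t<A_t\}$ has measure
\[
|I|\le2A_T/\theta .
\]
Put $\hat\xi_t=\gamma(\hat A_t)$, which is adapted because $\hat A_t\le A_t$, and put $Y=X-\xi+\hat\xi$. Then $Y=X$ outside $I$, and $|Y-X|\le A_T$ everywhere. The process $Y$ solves \eqref{single} with velocity
\[
\alpha_t=\frac{d\hat\xi_t}{dt}+b_t(X_t)-b_t(Y_t),\qquad|\alpha_t|\le\frac\theta2+2L\le\theta .
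\]
Subadditivity of $c$ gives $\int_0^Tc(\alpha_t)dt\le\CC(\xi)+2L^2|I|$. The cost due to $\ell$ changes by at most $LA_T|I|$.

For the remaining cost, write $G=\sP_rG+(G-\sP_rG)$ with $r=\theta^{-2}$. The first part is bounded by $C\theta^a$, so its contribution changes by at most $C\theta^a|I|$. Apply \eqref{high} to the second part along both $X$ and $Y$. Their finite variation parts have variation at most $A_T+LT$. Altogether,
\[
v_\theta(\nu)\le\E\J+\frac C\theta\,\E\big[A_T(1+A_T+\theta^a)\big]+C\theta^{a-1}(1+\E A_T)\le\E\J+C_m\theta^{a-1}.
\]
Take the infimum over $\xi$.
\end{proof}

\subsection{Game (MFG-BD)}

\begin{theorem}\label{thm:exist}
Under \emph{(H1)--(H4)}, game \emph{(MFG-BD)} has a solution.
\end{theorem}

\begin{proof}
In this proof, constants may depend on $\theta$. Let $\mathcal B$ be the set of $\beta\in L^\infty([0,T]\times\R^d;\R^d)$ with $|\beta|\le\theta+L$. In the weak-$*$ topology it is convex, compact and metrizable. For $\beta\in\mathcal B$, let $\mu$ be the flow of laws of the solution of $dX_t=\beta_t(X_t)dt+\sigma dW_t$ with $X_0\sim\mu_0$. Let $b,f$ be the associated coefficients.

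Step 1. The flow is continuous in $\beta$. For $t>0$, the law $\mu_t$ has a density, and
\[
\mu_t=\sP_t\mu_0-\int_0^t\operatorname{div}\sP_{t-s}(\beta_s\mu_s)\,ds .
\]
Let $\beta^n\to\beta$. The function $\int_0^t\operatorname{div}\sP_{t-s}((\beta^n_s-\beta_s)\mu_s)ds$ is dominated by $C\int_0^t|\nabla\sk_{t-s}|*\mu_s\,ds\in L^1(\R^d)$. By weak-$*$ convergence, it tends to zero wherever this bound is finite, and hence in $L^1$. So the bounded function $\delta(t)=\limsup_n\|\mu^n_t-\mu_t\|_{L^1}$ satisfies
\[
\delta(t)\le C\int_0^t(t-s)^{-1/2}\delta(s)\,ds .
\]
The singular Gronwall inequality gives $\delta=0$. Since second moments are uniformly bounded, $\|b^n_t-b_t\|_\infty+[f^n_t-f_t]_a\to0$ for every $t$, and these quantities are uniformly bounded.

Step 2. We solve the control problem. The Hamiltonian $H(p)=\min_{|z|\le\theta}\{c(z)+p\cdot z\}$ is Lipschitz. Consider the equation
\begin{equation}\label{hjb}
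p_t=\int_t^T\nabla\sP_{s-t}h_s\,ds,\qquad h=f+b\cdot p+H(p).
\end{equation}
The Lipschitz part of $f$ contributes a bounded term. By the second bound in \eqref{heat}, the right side is a contraction for the norm $\operatorname{ess\,sup}_te^{-\rho(T-t)}[p_t]_a$ when $\rho$ is large. So \eqref{hjb} has a unique solution. If $\beta^n\to\beta$, then Step 1 and the same Gronwall argument give $[p^n_t-p_t]_a\to0$ boundedly. In particular, $p^n\to p$ in $L^1_{\rm loc}$.

Put $w_t=\int_t^T\sP_{s-t}h_sds$. Since $a<2$, we have $|w_0|\le C\langle x\rangle$. Let $X$ solve \eqref{single} with $d\xi=\alpha\,dt$ and $|\alpha|\le\theta$. Apply \eqref{ito} to the bounded truncations $h^{(n)}=(-n)\vee h\wedge n$, with corresponding functions $w^{(n)}$, and take expectations. By \eqref{heat}, $|w^{(n)}_0|\le C\langle x\rangle$, and $|h^{(n)}|+|\nabla w^{(n)}|\le C\langle x\rangle+u$ for one function $u$ with $[u_t]_a\le C$. Lemma \ref{lem:bounded}(i) therefore allows dominated convergence. In the limit,
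\[
\E\J=\E w_0(X_0)+\E\int_0^T\big(c(\alpha_t)+p_t(X_t)\cdot\alpha_t-H(p_t(X_t))\big)dt .
\]
Hence every Borel feedback $\varphi$ satisfying
\begin{equation}\label{argmin}
|\varphi|\le\theta,\qquad c(\varphi)+p\cdot\varphi=H(p)\quad\text{almost everywhere}
\end{equation}
is optimal.

Step 3. Let $\Psi(\beta)\subset\mathcal B$ be the set of all $b+\varphi$ with $\varphi$ satisfying \eqref{argmin}. It is convex, and it is nonempty by measurable selection. Suppose that $\beta^n\to\beta$, and that $b^n+\varphi^n\in\Psi(\beta^n)$ converges to $b+\varphi$. Then $\varphi^n\to\varphi$ weak-$*$. For every bounded Borel set $E\subset[0,T]\times\R^d$, convexity of $c$ gives
\[
\int_E\big(c(\varphi)+p\cdot\varphi\big)\le\liminf_n\int_E\big(c(\varphi^n)+p^n\cdot\varphi^n\big)=\int_EH(p).
\]
So $\varphi$ satisfies \eqref{argmin}, and $\Psi$ has a closed graph. The Kakutani--Fan--Glicksberg theorem gives a point $\beta\in\Psi(\beta)$, which defines a solution.
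\end{proof}

From now on $(\varphi,\mu)$ is an arbitrary solution. Let $\nu^j_t$ be the law at time $t$ of the solution of
\begin{equation}\label{mfsde}
dX_t=\big(b_t(X_t)+\varphi(t,X_t)\big)dt+\sigma\,dW_t
\end{equation}
with initial law $\nu^j$. Then $\mu_t=\frac1N\sum_j\nu^j_t$.

The feedback $\varphi$ attains $v_\theta(\nu^j)$ for each $j$. Indeed, choosing $j$ at random at time zero shows that $v_\theta(\mu_0)\le\frac1N\sum_jv_\theta(\nu^j)$. The cost of $\varphi$ is linear in the initial law, and it equals $v_\theta(\mu_0)$ at $\mu_0$. So it cannot exceed $v_\theta(\nu^j)$ at any $\nu^j$.

\begin{proposition}\label{prop:moments}
Assume $a<1$ and \emph{(H5)}. Then $\sup_t\int|y|\mu_t(dy)\le C$. On any filtered space, a solution of \eqref{mfsde} with initial law $\nu^j$ and its control $\xi$ satisfy
\[
\E\big[\|\xi\|^q+\sup_t|X_t|^q\,\big|\,\F_0\big]\le C_q(1+|X_0|)^q,\qquad q\ge1 .
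\]
\end{proposition}

\begin{proof}
First start from $\mu_0$. Let $\mu^0_t$ be the laws of the solution of \eqref{single} with zero control. Their first moments are bounded by $C$. Optimality of $\varphi$ and \eqref{small} give
\[
\frac1L\E\|\xi\|+\int_0^T\!\!\int\ell(x,\mu_t)(\mu_t-\mu^0_t)(dx)\,dt\le\frac1{2L}\E\|\xi\|+C .
\]
By (H5), the inner integral is at least
\[
\int\ell(x,\mu^0_t)(\mu_t-\mu_t^0)(dx)\ge-\int\ell(x,\mu^0_t)\,\mu^0_t(dx)\ge-C .
\]
Thus $\E\|\xi\|\le C$, which proves the first claim. The second follows from Lemma \ref{lem:cap} and \eqref{singleK}, since $\varphi$ is optimal from $\nu^j$.
\end{proof}

\subsection{Proof of the Main Theorem}

It suffices to consider player $1$. She uses a control $\xi$, the others use $\varphi$, and we write $X=X^1$. Set
\[
K=1+|X^1_{0-}|+\Big(\frac1N\sum_j|X^j_{0-}|^2\Big)^{1/2},\qquad e^j_t=\frac1N\sum_kb_0(t,X^j_t,X^k_t)-b_t(X^j_t).
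\]
Then $\E K^2\le C$ and $|e^j|\le2L$. For a set $I$ of players, define
\[
\frac{d\Q^I}{d\PP}=\mathcal E\Big(-\frac1\sigma\sum_{j\in I}\int e^j\cdot dW^j\Big)_T,\qquad \widetilde W^j=W^j+\frac1\sigma\int e^jdt\quad(j\in I),
\]
where $\mathcal E$ is the stochastic exponential. The measures $\Q^I$ and $\PP$ agree on $\F_0$.

Suppose that $1\notin I$. Under $\Q^I$, each $X^j$ with $j\in I$ solves \eqref{mfsde} with noise $\widetilde W^j$. By Veretennikov's theorem, it is a function of $(X^j_0,\widetilde W^j)$. Hence these processes and $X^1_{0-}$ are independent. Consider the usual augmentation of
\[
\mathcal G^I_t=\F_t\vee\sigma(\widetilde W^j_s:s\le T,\ j\in I).
\]
Under $\Q^I$, the increments of $W^1$ after $t$, the increments of $(\widetilde W^j)_{j\in I}$ after $t$, and $\F_t$ are mutually independent. So $W^1$ remains a Brownian motion in this filtration. Lemmas \ref{lem:ito}--\ref{lem:bounded} therefore apply to $X$ under $\Q^I$, with fields that depend on the entire paths $(X^j)_{j\in I}$. We write $\Q=\Q^{\{2,\dots,N\}}$.

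\begin{lemma}\label{lem:girsanov}
Let $Z=d\PP/d\Q$. There is $\delta>0$, depending only on $(d,T,\sigma,L)$, such that $\E^\Q[Z^{1+\delta}+Z^{-\delta}]\le C$ for every deviation. Consequently, $\OO$ has the same meaning under $\PP$ and $\Q$.
\end{lemma}

\begin{proof}
For $j\ne1$, write $e^j_t=\frac1N\sum_k(b_0(t,X^j_t,X^k_t)-b_0(t,X^j_t,\nu^k_t))$. The terms $k\in\{1,j\}$ contribute at most $4L/N$. Under $\Q$ and given $X^j_t$, the other terms are independent, centered and bounded. By Hoeffding's inequality, $\E^\Q\exp(\rho N|e^j_t|^2)\le C$ for some $\rho=\rho(d,L)>0$. Jensen's inequality then gives
\begin{equation}\label{expmoment}
\E^\Q\exp\Big(\rho\sum_{j\ne1}|e^j_t|^2\Big)\le C .
\end{equation}
The density process is $Z_t=\mathcal E(M)_t$, where $M=\sigma^{-1}\sum_{j\ne1}\int e^j\cdot d\widetilde W^j$. For small $\delta$, the Cauchy--Schwarz inequality, Jensen's inequality in time and \eqref{expmoment} give
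\[
\E^\Q Z_T^{-\delta}\le\big(\E^\Q e^{(2\delta^2+\delta)\langle M\rangle_T}\big)^{1/2}\le C .
\]
For the positive moment, fix a partition $(t_k)$ of $[0,T]$ with mesh at most $\rho\sigma^2/6$. Put $D_k=Z_{t_{k+1}}/Z_{t_k}$ and $\psi_k=\E^\Q[D_k^2\mid\F_{t_k}]$. In the same way,
\[
\E^\Q\psi_k\le\big(\E^\Q e^{6(\langle M\rangle_{t_{k+1}}-\langle M\rangle_{t_k})}\big)^{1/2}\le C .
\]
Since $D_k$ has conditional mean $1$, Jensen's inequality gives $\E^\Q[D_k^{1+\delta}\mid\F_{t_k}]\le\psi_k^\delta$ for $\delta\in(0,1)$. By H\"older's inequality,
\[
\E^\Q Z_{t_{k+1}}^{1+\delta}\le\big(\E^\Q Z_{t_k}^{(1+\delta)/(1-\delta)}\big)^{1-\delta}\big(\E^\Q\psi_k\big)^\delta .
\]
Start from $Z_0=1$ and decrease $\delta$ at each step. The number of steps depends only on $(d,T,\sigma,L)$, so the bound follows. The last claim follows from H\"older's inequality, because $\E Z^{-1-\delta}=\E^\Q Z^{-\delta}$.
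\end{proof}

\begin{lemma}\label{lem:Ncap}
Assume $a<1$ and \emph{(H5)}. In either game, the infimum of $\E\J^{1,N}$ can be restricted to controls with $\|\xi\|=\OO(K)$. The control given by $\varphi$ also satisfies this bound.
\end{lemma}

\begin{proof}
Since $|e^j|\le2L$, every random variable $Y\ge0$ satisfies
\begin{equation}\label{one}
\E[Y\mid\F_0]\le C\,\E^{\Q^{\{j\}}}[Y^2\mid\F_0]^{1/2}.
\end{equation}
So the conditional bounds of Proposition \ref{prop:moments} hold under $\PP$ for each player who uses $\varphi$. This includes player $1$ when she uses $\varphi$, and proves the last claim.

We check \eqref{structure} with $\lambda(x)=\frac{N-1}N\ell(x,0)+\frac1N\ell(x,x)$. We have
\[
\Big|\frac1N\sum_j\ell(X_t,X^j_t)-\lambda(\xi_t)\Big|\le2L\big(|X_{0-}|+LT+\sigma|W^1_t|\big)+\frac LN\sum_{j\ne1}|X^j_t| .
\]
The conditional $L^q$ norm of the right side is at most $C_qK$. For each $j\ne1$, apply \eqref{small} under $\Q^{\{j\}}$, in the enlarged filtration, to the field $g(t,\cdot,X^j_t)$. Almost surely,
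\[
\int_0^T|g(t,X_t,X^j_t)|\,dt\le\frac\eta L\|\xi\|+C_\eta(1+|M^j|).
\]
The conditional moments of $M^j$ given $\F_0$ are bounded under $\Q^{\{j\}}$, and hence under $\PP$ by \eqref{one}. Averaging over $j$ proves \eqref{structure}. Now apply Lemma \ref{lem:cap}.
\end{proof}

The next proposition treats the two ranges of $a$ together. Put $\kappa=1$ if $a<1$ and (H5) holds, and put $\kappa=\theta$ if $1\le a<2$.

\begin{proposition}\label{prop:compare}
In the first case, let $\xi$ be a $\vartheta$-control with $\|\xi\|=\OO(K)$. In the second, let $\xi$ be a $\theta$-control. Let $\J$ be the cost in \eqref{single}, evaluated at $(X,\xi)$, and let $D=d\Q^{\{1\}}/d\PP$. Then, for $\varepsilon\in(0,1/2]$,
\[
\E\big|\J^{1,N}-D\J\big|\le C_\varepsilon\kappa^{a+\varepsilon}N^{-1/2}.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:girsanov}, each $\OO$ estimate may be proved under either $\PP$ or $\Q$. In both cases, $\|\xi\|+\sup_t|X_t|=\OO(\kappa K)$. Proposition \ref{prop:moments}, or the velocity bound, together with the conditional Minkowski inequality, gives
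\begin{equation}\label{others}
\max_j\int|y|^2\nu^j_t(dy)\le C\kappa^2,\qquad\Big(\frac1N\sum_{j\ne1}|X^j_t|^2\Big)^{1/2}=\OO(\kappa K).
\end{equation}
By \eqref{small}, or by Lemma \ref{lem:bounded}(i), a field with $[h_t]_a\le C$ has integral $\OO(\kappa^aK)$ along $X$. Since $\kappa\le\kappa^a$ in both cases,
\begin{equation}\label{Jsize}
\J=\OO(\kappa^aK).
\end{equation}

Let $\ell^0(x,y)=\ell(x,y)-\ell(x,0)$, so that $|\ell^0(x,y)|\le L|y|$. For a kernel $h$, define its fluctuation
\[
\bar h_t(x)=\frac1N\sum_{j\ne1}\big(h(t,x,X^j_t)-h(t,x,\nu^j_t)\big).
\]
Write $\bar b,\bar\ell,\bar g$ for the fluctuations of $b_0,\ell^0,g$. The terms with $j=1$, and the difference between the two normalizations in \eqref{Ncost}, carry a factor $1/N$. Hence
\begin{equation}\label{decomp}
\J^{1,N}-\J=\int_0^T(\bar\ell_t+\bar g_t)(X_t)\,dt+\OO(\kappa^aK/N),\qquad|e^1_t-\bar b_t(X_t)|\le2L/N .
\end{equation}

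Step 1. We claim that, uniformly in $t$, $x$ and $r\in(0,T]$,
\begin{equation}\label{pointwise}
\bar b_t(x)=\OO(N^{-1/2}),\qquad\sP_r\bar g_t(x)=\OO(r^{-a/2}N^{-1/2}),\qquad\bar\ell_t(x)=\OO(\kappa KN^{-1/2}).
\end{equation}
Work under $\Q$. The first two bounds follow from Hoeffding's inequality and \eqref{heat}.

For the third, put $Y_j=\ell^0(x,X^j_t)/\kappa$ and $Y_j'=Y_j\one_{\{|Y_j|\le\sqrt N\}}$. The $Y_j$ are independent, and $\E^\Q Y_j^2\le C$. Rosenthal's inequality gives $\sum_j(Y'_j-\E^\Q Y'_j)=\OO(\sqrt N)$. Also $\sum_j\E^\Q|Y_j-Y'_j|\le C\sqrt N$. The number $n$ of indices with $Y_j\ne Y'_j$ is a sum of independent Bernoulli variables, and $\E^\Q n\le C$. So $n=\OO(1)$, and \eqref{others} gives
\[
\sum_j|Y_j-Y'_j|\le\Big(n\sum_jY_j^2\Big)^{1/2}=\OO(K\sqrt N).
\]
This proves \eqref{pointwise}.

Step 2. We evaluate the fluctuations along $X$, under $\Q$ and in the enlarged filtration. If $a<1$, apply Lemma \ref{lem:field} to $\sqrt N\bar g$. If $a\ge1$, apply Lemma \ref{lem:bounded}(ii) to the summands of $N\bar g$. In both cases,
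\begin{equation}\label{gbar}
\int_0^T\bar g_t(X_t)\,dt=\OO(\kappa^{a+\varepsilon}K^{3/2}N^{-1/2}).
\end{equation}
Next let $u$ be either $\sqrt N\,\bar b$ or $\sqrt N\,\bar\ell/(\kappa K)$, and let $s=3/(2\varepsilon)\ge3$. The field $|u|^s$ is bounded by a finite variable that is known at time zero in the enlarged filtration. By \eqref{pointwise} and Minkowski's inequality, $\sP_r(|u_t|^s)(x)=\OO(1)$. Apply Lemma \ref{lem:field} with $0$ in place of $a$ and $\kappa K$ in place of $K$. It gives
\[
\Big(\int_0^T|u_t|^s(X_t)\,dt\Big)^{1/s}=\OO\big((\kappa K)^\varepsilon\big).
\]
By H\"older's inequality in time and \eqref{decomp},
\begin{equation}\label{lbar}
\int_0^T|\bar\ell_t|(X_t)\,dt=\OO\big((\kappa K)^{1+\varepsilon}N^{-1/2}\big),\qquad\Big(\int_0^T|e^1_t|^2dt\Big)^{1/2}=\OO\big((\kappa K)^\varepsilon N^{-1/2}\big).
\end{equation}

Step 3. Return to $\PP$ and the original filtration. Since $e^1$ is bounded, $D=\OO(1)$ and $\int|e^1|^2dt\le C(\int|e^1|^2dt)^{1/2}$. As $K$ is $\F_0$-measurable, \eqref{lbar} and the Burkholder--Davis--Gundy inequality give
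\[
|D-1|\le(1+D)|\log D|=\OO\big((\kappa K)^\varepsilon N^{-1/2}\big).
\]
Combine this with \eqref{Jsize}, \eqref{decomp}, \eqref{gbar} and \eqref{lbar}:
\[
\J^{1,N}-D\J=\OO(\kappa^{a+\varepsilon}K^{3/2}N^{-1/2}).
\]
Since $\E K^2\le C$, H\"older's inequality with exponents $4$ and $4/3$ completes the proof.
\end{proof}

\begin{proof}[Proof of Main Theorem a), b) and c)]
Existence is Theorem \ref{thm:exist}. Let $\xi$ be as in Proposition \ref{prop:compare}. Under $\Q^{\{1\}}$, the pair $(X,\xi)$ solves \eqref{single} with initial law $\nu^1$, and $\E[D\|\xi\|]<\infty$. Hence $\E[D\J]\ge v_\vartheta(\nu^1)$. If player $1$ uses $\varphi$, then $\E[D\J]=v_\theta(\nu^1)$.

Proposition \ref{prop:compare}, with Lemma \ref{lem:Ncap} when $a<1$, now gives
\[
J^1(\varphi)-\inf\E\J^{1,N}\le v_\theta(\nu^1)-v_\vartheta(\nu^1)+C_\varepsilon\kappa^{a+\varepsilon}N^{-1/2}.
\]
For $\vartheta=\theta$ this proves a) and c). For $\vartheta=\infty$ and $a<1$, Theorem \ref{thm:theta} and Proposition \ref{prop:moments} bound the difference of the values by $C\theta^{a-1}$. This proves b).
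\end{proof}

\begin{proof}[Proof of Main Theorem d)]
In all the examples, $b_0=0$, $\ell=0$, $c(z)=|z|$ and $\nu^i=\delta_0$. The first coordinate of a vector $x$ is written $x^{(1)}$, and $W=W^1$.

Choose a smooth compactly supported function $\psi$ with $|\psi'|\le1$ and $\psi(s)=s$ for $|s|\le d$. Choose a smooth $\chi:[0,1]\to[0,1]$ with $\chi=1$ on $[0,1/2]$ and $\chi(1)=0$. Put
\[
u(t,x)=\chi(t)\psi(x^{(1)})\ \text{ in (i) and (ii)},\qquad u(t,x)=\chi(t)\psi(|x|)\ \text{ in (iii)},
\]
and let $F=-\partial_tu-\frac12\Delta u$. For a continuous control with $\xi_0=0$ and $X=W+\xi$, It\^o's formula gives
\begin{equation}\label{free}
\E\Big[\int_0^1F(t,X_t)\,dt+\|\xi\|\Big]=\E\Big[\|\xi\|+\int_0^1\nabla u(t,X_t)\cdot d\xi_t\Big]\ge0 .
\end{equation}
The right side vanishes if the control acts only in the direction $-\nabla u$, and only when $t\le1/2$ and $|\nabla u|=1$.

In (i) and (ii), $F$ is smooth and bounded. In (iii), $|F|\le C(1+|x|^{-1})$, so $[F(t,\cdot)]_1\le C$ because $d\ge2$. There we use \eqref{free} only for controls of bounded velocity. For these, $X$ avoids the origin at positive times by Girsanov's theorem, and Lemma \ref{lem:bounded}(i) gives the required integrability.

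\emph{Examples (i) and (iii).} Take
\[
g(t,x,y)=F(t,x)+h(x)\sin y^{(1)},
\]
with $h(x)=-\tanh x^{(1)}$ in (i) and $h(x)=|x|^{-a}$ in (iii). In the latter case, set $g=0$ at $x=0$. Let $\mu_t$ be the law of $W_t$. The interaction term has mean zero under $\mu_t$. So by \eqref{free}, $(0,\mu)$ solves (MFG-BD) for every $\theta$, and $J^1(0)=0$.

Let $\Sigma_t=\frac1{N-1}\sum_{j\ne1}\sin\big((W^j_t)^{(1)}\big)$. The process $e^{t/2}\Sigma_t$ is a martingale independent of $W$. The variable $\Sigma_{1/4}$ is symmetric, with second moment of order $N^{-1}$ and fourth moment $O(N^{-2})$. Hence $\E\Sigma_{1/4}^-\ge N^{-1/2}/C$.

For $V\le\theta$, let $Y$ solve
\[
dY_t=-V\nabla u(t,Y_t)\one_{\{1/4\le t\le1/2,\ |Y_t|\le d\}}\,dt+dW_t,\qquad Y_0=0 .
\]
Player $1$ follows $Y$ if $\Sigma_{1/4}<0$, and otherwise uses no control. This is adapted, because $Y=W$ up to time $1/4$. The right side of \eqref{free} vanishes, so her expected cost is $-\mathcal I\,\E\Sigma_{1/4}^-$, where
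\[
\mathcal I=\int_{1/4}^1e^{-(t-1/4)/2}\,\E[h(Y_t)-h(W_t)]\,dt .
\]
In (i), take $V=1$. Then $Y^{(1)}_t\le W^{(1)}_t$, and for $t>1/4$ the inequality is strict with positive probability. So $\mathcal I$ is a positive constant, which proves (i).

In (iii), take $V=\theta$. The drift points toward the origin, so $\E|Y_t|^2\le td$. Thus $\PP(|Y_t|\le d)\ge1/2$ for $t\le1/2$. It\^o's formula for $|Y|$ gives
\[
\frac{d-1}2\,\E\int_{1/4}^{1/2}\frac{dt}{|Y_t|}=\E|Y_{1/2}|-\E|Y_{1/4}|+\theta\int_{1/4}^{1/2}\PP(|Y_t|\le d)\,dt\ge\frac\theta8-\sqrt d .
\]
Also $\int_{1/4}^1\E|W_t|^{-a}dt<\infty$, since $a<d$. By Jensen's inequality, $\mathcal I\ge\theta^a/C$ for large $\theta$. This proves (iii).

\emph{Example (ii).} Let $V=2\theta$ and $I=[-1/V,0]$. Take
\[
g(t,x,y)=F(t,x)-V^a\one_{\{t\le1/V\}}\one_I(x^{(1)}+Vt).
\]
The second term is a well that moves faster than the velocity bound. It occupies a slab of width $1/V$, so its Morrey norm is at most $C\sup_\rho(\rho V)^a\min\{1,(\rho V)^{-1}\}\le C$.

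Under any $\theta$-control, $Z_t=X^{(1)}_t+Vt$ has drift at least $\theta$. Define $\phi$ by $\phi(-\infty)=0$ and
\[
\phi'(z)=2\int_{-\infty}^ze^{-2\theta(z-y)}\one_I(y)\,dy .
\]
Then $\phi'\ge0$, $\frac12\phi''+\theta\phi'=\one_I$ almost everywhere, and $0\le\phi\le|I|/\theta$. It\^o's formula gives $\E\int_0^1\one_I(Z_t)dt\le2V^{-2}$. By \eqref{free}, every $\theta$-control has expected cost at least $-2V^{a-2}$.

Now use the control whose first coordinate is $-\max_{s\le t\wedge(1/V)}(W^{(1)}_s+Vs)$ and whose other coordinates vanish. It acts only when $t\le1/V$ and $X^{(1)}_t=-Vt\in[-1,0]$. So the right side of \eqref{free} vanishes. For $t\le1/V$, time reversal shows that $-Z_t$ has the law of $\max_{s\le t}(W^{(1)}_s-Vs)$. Hence $\PP(Z_t\in I)\ge1-e^{-2}$, and the expected cost is at most $-(1-e^{-2})V^{a-1}$. For $\theta\ge2$, it follows that
\[
\GFV\ge(1-e^{-2}-2/V)V^{a-1}\ge\theta^{a-1}/6 .
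\]

\emph{Example (iv).} Take $g(t,x,y)=-2t^{-1}\one_{\{|x^{(1)}|\le t\}}$ for $t>0$, and $g=0$ for $t=0$. Then $[g(t,\cdot,y)]_a\le[g(t,\cdot,y)]_1\le C$. By Lemma \ref{lem:bounded}(i), $J^1(\varphi)$ is finite for every solution.

Fix $n\ge1$. Player $1$ waits until time $2^{-n}$, and then moves her first coordinate to $0$ at an expected cost of at most $1$. On each interval $[\rho,2\rho]$ with $\rho=2^{-n},\dots,2^{-1}$, she reflects this coordinate at $\pm\rho$. It\^o's formula for $(X^{(1)})^2$ bounds the expected cost of reflection on that interval by $(\rho+\rho^2)/(2\rho)\le1$. The running cost on the same interval is $-2\log2$. Her total expected cost is at most $1-n(2\log2-1)$, which tends to $-\infty$. So $\GFV=\infty$.
\end{proof}

\section{Conclusion and discussion}

Under (H1)--(H5), the strategies of a bounded velocity MFG are approximate equilibria of the finite variation game for every cost with singularities of order $a<1$. The error is $O(N^{-1/2}+\theta^{a-1})$, and the statement fails for the class $a=1$. Scaling explains the threshold. Confining a Brownian particle to a region of width $r$ takes control of order $1/r$ per unit time, while a singularity of order $a$ pays $r^{-a}$. For $a<1$, confinement at small scales costs more than it earns.

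For $1\le a<2$ and $\theta=N^\beta$, the gap in (N-BD) tends to zero when $0\le\beta<1/(2a)$. If $d\ge2$, it need not tend to zero when $\beta\ge1/(2a)$.

The lower bounds concern the worst case over a class of costs, and the cost in d)(ii) depends on $\theta$. They do not exclude better behavior for a particular kernel. For instance, we do not know whether the finite variation approximation holds for the repulsive Coulomb cost in dimension three. We have also not determined whether the factor $\theta^\varepsilon$ in c) can be removed. Unbounded drift kernels and common noise are not treated here.

\end{document}
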